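# Memory Limits for Worst-Case Control of Integrator Chains with Delayed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much memory is needed for near-optimal worst-case control when the state is observed exactly but $n$ steps late. We consider chains of two or more integrators in $\mathbb R^d$, and related all-pole plants, with one norm measuring both the disturbance and the cost. For horizons of at least $3(n+1)$, and for all but countably many $\epsilon>0$, the least memory of a deterministic strategy with additive loss $\epsilon$ is $n\log_2\chi(\epsilon)+o(n)$ bits. Here $\chi(\epsilon)$ is the least fractional chromatic number of an $\epsilon$-covering of arbitrarily large balls, where points at distance at most $2$ are adjacent. The memory jumps from $\Theta(\log n)$ to at least $n-O(\log n)$ bits when $\epsilon$ falls below the packing–covering constant of the norm. In contrast, a recursively updated approximate information state that achieves a fixed loss and predicts observations to a fixed accuracy needs $\Omega(n\log n)$ bits. Finally, we compute the rate in several examples.

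## I. Introduction

A controller that receives delayed measurements must account for actions whose effects it has not yet seen. This occurs in remote operation, flow control, and inventory management with lead times. The standard solution is to store all pending actions.

Dave, Venkatesh, and Malikopoulos [1] developed a theory of exact and approximate information states for minimizing the worst-case instantaneous cost. For a delay of $n$ steps, their information state is $(X_{t-n},U_{t-n:t-1})$, the latest observation together with the pending actions [1, Sec. III-C]. They obtain approximations by quantization, or by training a recursively updated statistic to predict costs and observations. Their conclusion asks for an explicit trade-off between tractability and approximation quality.

In this paper, we find this trade-off for a class of delayed linear systems, with tractability measured in bits of memory. The key fact is that each action returns to the agent through the plant, corrupted by one disturbance. The agent therefore needs to remember only enough to distinguish actions that a disturbance could confuse. Accurate control calls for a dense set of actions, whereas small memory calls for a sparse one. We prove that the best compromise is the solution of a geometric coloring problem.

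For example, consider a point mass on a line with disturbances in $[-1,1]$. A loss of $1.01$ requires $\Theta(\log n)$ bits. A loss of $0.99$ requires $n+O(\log n)$ bits, and so does a loss of $0.51$. A recursive statistic that also predicts observations requires $\Omega(n\log n)$ bits in all three cases.

### A. Related Work

*1) Information states and memory:* Sufficient statistics for minimax control were studied in [2], and approximate information states for stochastic systems in [3]. The results of [1], [3] bound the loss of a given statistic from above. For discounted stochastic problems, Kutay, Eryilmaz, and Shroff [4] recently derived lower bounds on the loss of finite-memory controllers, with a matching controller in a tracking example. The memory needed for safety objectives in games is characterized by antichains in [5]. These works do not give the dependence of memory on delay and accuracy for our problem.

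*2) Delays and data rates:* Predictor feedback [6] and synthesis for games under delayed control [7], [8] use the sequence of pending actions. Non-stochastic data-rate results, such as [9], [10], constrain a communication channel. Here the observation has unlimited precision, and the constraint is on what the agent retains between steps.

*3) Signaling and coloring:* Quantizing an action so that it can be recovered through noise is the idea behind Witsenhausen's counterexample [11] and the strategies of Mitter and Sahai [12]. The closest earlier work is by Grover, Park, and Sahai [13], whose lattice strategies for that two-stage Gaussian problem are optimal up to a factor governed by the packing–covering ratio. The link between zero-error coding with side information and graph coloring is due to Witsenhausen [14]. We also use the standard passage from fractional colorings to colorings of graph powers [15], [16]. In those coding results the graph is given. Our lower bound must extract the graphs from an arbitrary feedback strategy, which may change its action set after every history and need not decode anything.

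### B. Contributions and Organization

Under Assumptions 1 and 2 below, we establish:

1. lower bounds on the memory of every deterministic strategy (Theorems 1 and 2);
2. an $\Omega(n\log n)$ lower bound for recursive statistics that predict observations (Theorem 3);
3. a matching construction, which gives the exact memory rate outside a countable set of losses, and a sharp threshold (Theorems 4 and 5);
4. the asymptotics of the rate for small losses, and its value in examples (Theorems 6 and 7).

We also locate the threshold for the scalar single integrator, which violates Assumption 2 (Theorem 8).

Section II states the problem. Section III proves the lower bounds, and Section IV gives the construction and the rate. Section V contains examples, and Section VI concludes.

## II. Modeling Framework

### A. Preliminaries

**1) Notation:** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $\mathcal K$. On $(\mathbb R^d)^r$ we use the maximum of the component norms. We write $\mathcal H$ for the Hausdorff distance, and $[[X|y]]$ for the set of values of an uncertain variable $X$ consistent with $y$. The symbol $\log$ denotes the base-$2$ logarithm.

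**2) Separated sets:** A subset of $\mathbb R^d$ is *separated* if its distinct points are more than $2$ apart. The *fractional chromatic number* of a finite nonempty set $\mathcal Q$ is defined by

$$
\frac1{\chi_f(\mathcal Q)}=\max_\nu\min_{q\in\mathcal Q}\nu\{\mathcal I:q\in\mathcal I\}=\min_\mu\max_{\mathcal I}\mu(\mathcal I).\tag{1}
$$

Here $\mathcal I$ ranges over the separated subsets of $\mathcal Q$, $\nu$ over distributions on those subsets, and $\mu$ over distributions on $\mathcal Q$. The two expressions agree by the minimax theorem.

Passing to a subset cannot increase $\chi_f$. A union of $m$ separated sets has $\chi_f\le m$. A set containing $m$ points at mutual distances at most $2$ has $\chi_f\ge m$.

**3) Coverings:** A set $\mathcal Q$ is an *$\epsilon$-covering* of $\mathcal S$ if $\mathcal S\subseteq\mathcal Q+\epsilon\mathcal K$. Define

$$
\begin{gathered}
\chi_L(\epsilon):=\inf\{\chi_f(\mathcal Q):\mathcal Q\text{ is a finite }\epsilon\text{-covering of }L\mathcal K\},\\
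\chi(\epsilon):=\sup_{L>0}\chi_L(\epsilon),\qquad R(\epsilon):=\log\chi(\epsilon).
\end{gathered}\tag{2}
$$

The quantity $\chi_L(\epsilon)$ is nondecreasing in $L$ and nonincreasing in $\epsilon$. Also, $\chi(\epsilon)$ is finite, because a fine cubic lattice is a finite union of cosets of a separated sublattice.

The *packing–covering constant* $\gamma$ is the infimum of all $\rho$ for which $\mathbb R^d$ has a $\rho$-covering with mutual distances at least $2$. It equals $1$ for the maximum norm and $2/\sqrt3$ for the Euclidean plane [17].

### B. Problem Formulation

The position $P_t\in\mathbb R^d$ evolves as

$$
P_{t+1}=\sum_{l=1}^r a_lP_{t+1-l}+U_t+W_t,\tag{3}
$$

where the $a_l$ are real constants, $U_t\in\mathbb R^d$ is the action, and $W_t\in\mathcal K$ is an arbitrary disturbance. We set $P_t=0$ for $t\le0$ and $U_t=W_t=0$ for $t<0$. With $X_t:=(P_t,\dots,P_{t-r+1})$, write (3) as

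$$
X_{t+1}=AX_t+B(U_t+W_t),\qquad P_t=CX_t.
$$

The agent observes $Y_t=X_{t-n}$. A strategy $\boldsymbol g$ selects $U_t$ as a function of the history $M_t=(Y_{0:t},U_{0:t-1})$. Its performance is

$$
\mathcal J(\boldsymbol g):=\max_{0\le t\le T}\ \sup_{w_{0:T-1}}\|P_t\|,
$$

and its *loss* is $\mathcal J(\boldsymbol g)-\inf_{\boldsymbol g'}\mathcal J(\boldsymbol g')$. This is the criterion of [1].

The impulse response is given by $h_0=1$, $h_j=0$ for $j<0$, and $h_j=\sum_l a_lh_{j-l}$ for $j\ge1$. Thus $CA^jB=h_jI$. Throughout,

$$
N:=n+1,\qquad H:=\sum_{j=0}^n|h_j|,\qquad \alpha:=1+\sum_{l=1}^r|a_l|,\qquad T\ge3N.
$$

**Definition 1.** A *$b$-bit strategy* has the form

$$
U_t=g_t(Y_t,Z_t),\qquad Z_{t+1}=f_t(Y_t,Z_t,U_t),
$$

where $Z_0$ is constant and each $Z_t$ takes at most $2^b$ values. The maps $f_t,g_t$ are arbitrary.

**Problem 1.** Given $\epsilon>0$, find the least $b$, denoted by $b(n,\epsilon)$, for which some $b$-bit strategy has loss at most $\epsilon$.

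Our estimates are uniform over $T\ge3N$, so we omit $T$ from the notation. Asymptotic statements refer to $n\to\infty$ with the plant, the norm, and $\epsilon$ fixed.

**Assumption 1.** We have $a_r\ne0$, and all roots of $z^r-\sum_l a_lz^{r-l}$ lie in the closed unit disc.

Assumption 1 ensures that $H$ and $\max_{j\le2N}\|A^j\|$ grow at most polynomially in $n$.

**Assumption 2.** The impulse response satisfies $\liminf_{j\to\infty}|h_j|/j>0$.

Both assumptions hold for a chain of $r\ge2$ integrators, for which $h_j=\binom{j+r-1}{r-1}$. They are in force except in Subsection V-B and Appendix B.

**Remark 1.** An approximate information state with *state-like evolution* satisfies $\hat\Pi_{t+1}=\hat f_t(\hat\Pi_t,U_t,Y_{t+1})$ [1, Sec. IV-B]. If it takes at most $2^b$ values, then every strategy $U_t=\hat g_t(\hat\Pi_t)$ is a $b$-bit strategy, with $Z_t=\hat\Pi_{t-1}$. Our lower bounds therefore apply to all such statistics. Definition 1 does not charge for the clock, the description of the strategy, or computation within a step.

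## III. Information States and Lower Bounds

We first express the loss through the predicted position

$$
E_t:=CA^NY_t+\sum_{j=0}^nh_jU_{t-j}=\sum_{j\ge0}h_jU_{t-j}+\sum_{j\ge N}h_jW_{t-j}.\tag{4}
$$

Under any strategy, $Y_t$, $U_t$, $E_t$, and $Z_{t+1}$ depend on the disturbances only through $W_{0:t-N}$. In particular, $U_{0:N-1}$ is constant. The next lemma uses neither assumption.

**Lemma 1.** *The optimal cost is $H$. A strategy with loss at most $\epsilon$ satisfies $\|E_t\|\le\epsilon$ for $n\le t<T$ along every trajectory. Conversely, if $\|E_t\|\le\epsilon$ for all $t<T$ along every trajectory, then the loss is at most $\epsilon$. Moreover,*

$$
E_t-\sum_{l=1}^ra_lE_{t-l}=U_t+\sum_{j=0}^{r-1}\beta_jW_{t-N-j},\tag{5}
$$

*where $\beta_j:=\sum_{l>j}a_lh_{N+j-l}$. In particular, $\beta_0=h_N$ and $\beta_{r-1}=a_rh_n$.*

*Proof.* Iterating the dynamics gives

$$
P_{t+1}=E_t+\sum_{j=0}^nh_jW_{t-j}.\tag{6}
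$$

Hence $\|P_{t+1}\|\le\|E_t\|+H$. For $t\ge n$, the sum in (6) ranges over all of $H\mathcal K$ while $E_t$ stays fixed, so equality is attainable. Since $h_0=1$, an agent with full memory can make every $E_t$ zero. This proves the statements about cost. Substituting (4) into the left side of (5) and using the recursion for $h_j$ proves the identity. ∎

**Remark 2.** The predictor $\hat X_t:=A^nY_t+\sum_{j=1}^nA^{j-1}BU_{t-j}$ satisfies

$$
X_t=\hat X_t+\sum_{j=1}^nA^{j-1}BW_{t-j},\qquad \hat X_{t+1}=A\hat X_t+BU_t+A^nBW_{t-n}.
$$

It determines the worst-case cost and its own next range, so it is an exact information state in the sense of [1, Def. 1]. Its dimension is $rd$ for every delay. However, its update requires $W_{t-n}$, whereas the observations reveal only $U_{t-n}+W_{t-n}$. The linear memory requirement below comes from separating these two terms.

In the rest of this section, $n$ is large enough that $N>2r$ and $h_nh_N\ne0$. We fix a $b$-bit strategy with loss at most $\epsilon$.

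### A. A Tree of Disturbances

We construct many trajectories that issue different actions but pass through few states at time $N$.

**Lemma 2.** *For every $\tau>0$, there is a finite rooted tree with $N-2r$ branching levels, indexed by $i=r,\dots,N-r-1$, whose leaves are disturbance sequences $w_{0:N-1}$, with the following properties.*

1. *The leaves below a node $v$ of level $i$ share the actions $U_{0:N+i-1}$. The leaves below each child of $v$ also share $U_{N+i}$.*
2. *The values of $U_{N+i}$ at distinct children of $v$ are more than $\tau$ apart. They form an $(\epsilon+\tau)$-covering $\mathcal Q_v$ of a translate of $|h_N|\mathcal K$.*
3. *The pair $(X_N,Z_{2N})$ takes at most $2^b(1+2\alpha H)^{rd}$ values on the leaves.*

*Proof.* The root is the prefix $w_{0:r-1}=0$. Consider a node $w_{0:i-1}$, which determines $U_{0:N+i-1}$. Let $u(w)$ be the action at time $N+i$ when $W_i=w$. By (4) and Lemma 1, there is a vector $c$, depending only on the node, such that

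$$
\|c+h_Nw+u(w)\|\le\epsilon\qquad\text{for all }w\in\mathcal K.
$$

Thus $u(\mathcal K)$ is a bounded $\epsilon$-covering of $-c+|h_N|\mathcal K$. Let $\mathcal Q_v$ be a maximal subset of $u(\mathcal K)$ with mutual distances greater than $\tau$. For each of its points, create one child by choosing a disturbance that produces that action. This gives properties 1 and 2, with terminal prefixes $w_{0:N-r-1}$.

It remains to choose the last $r$ disturbances. Since $U_{0:N-1}$ is constant, all values of $X_{N-r}$ lie in one ball of radius $H$. By the volume bound, at most $(1+2\alpha H)^{rd}$ balls of radius $1/\alpha$ cover it. Assign each terminal prefix to a ball containing its state.

Let $P^\circ$ be the trajectory that starts from the center of this ball at time $N-r$, with the same actions and no disturbance. Set

$$
w_s:=-\sum_{l=1}^ra_l(P_{s+1-l}-P^\circ_{s+1-l}),\qquad s=N-r,\dots,N-1.
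$$

Inductively, $\|w_s\|\le(\alpha-1)/\alpha$ and $P_{s+1}=P^\circ_{s+1}$. Hence $X_N$ depends only on the assigned ball. Finally, $Z_{2N}$ is determined by the leaf and takes at most $2^b$ values. ∎

We call $(X_N,Z_{2N})$ the *signature* of a leaf.

### B. Lower Bounds for All Strategies

**Theorem 1.** *With $\tau:=2\alpha\epsilon/|h_N|$,*

$$
b(n,\epsilon)\ge(N-2r)\log\chi_{|h_N|}(\epsilon+\tau)-rd\log(1+2\alpha H).\tag{7}
$$

*Proof.* Take the tree of Lemma 2. Suppose that two leaves have the same signature and that their paths split at a node of level $i$. Let $u,u'$ be their actions at time $N+i$. We claim that $\|u-u'\|>2$.

Otherwise, continue the two trajectories with the admissible disturbances

$$
W_s=W'_s=0\quad(N\le s<N+i),\qquad W_{N+i}=-W'_{N+i}=\frac{u'-u}2.
$$

The total inputs $U_s+W_s$ agree for $N\le s\le N+i$. Since $X_N=X'_N$, the states agree from time $N$ through time $N+i+1$. The observations therefore agree for $2N\le t\le2N+i$. Since $Z_{2N}=Z'_{2N}$, the actions agree at these times as well.

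Subtract the two instances of (5) at $t=2N+i$. As $i\ge r$, the right side of the difference is $h_N(u'-u)$. By Lemma 1, the left side has norm at most $2\alpha\epsilon$. Thus $\|u-u'\|\le\tau$, contrary to property 2. This proves the claim.

Let $\kappa:=\chi_{|h_N|}(\epsilon+\tau)$. By (1) and property 2, each $\mathcal Q_v$ carries a distribution under which every separated subset has probability at most $1/\kappa$. Choose a random leaf by descending the tree according to these distributions.

Fix a signature. By the claim, the children of any node that have a descendant with this signature correspond to a separated subset of $\mathcal Q_v$. The signature therefore has probability at most $\kappa^{-(N-2r)}$. Summing over signatures gives $2^b(1+2\alpha H)^{rd}\ge\kappa^{N-2r}$. ∎

The next bound is useful when $\chi(\epsilon)=1$.

**Theorem 2.** *We have*

$$
b(n,\epsilon)\ge d\log\frac{a_r^2|h_n|}{2\alpha^2\epsilon}.
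$$

*Proof.* For $w\in\alpha^{-1}\mathcal K$, set $W_0=w$ and $W_l=-a_lw$ for $1\le l\le r$, with all later disturbances zero. By (3), the positions $P_2,\dots,P_N$ do not depend on $w$. Neither do the observations at times $N+r,\dots,2N-1$.

If $w,w'$ produce the same $Z_{N+r}$, they therefore produce the same action at $t=N+2r-1$. Subtract the two instances of (5) at this time. Only the term containing $W_r$ remains on the right, so

$$
a_r^2|h_n|\,\|w-w'\|\le2\alpha\epsilon.
$$

Thus $2^b$ balls of radius $2\alpha\epsilon/(a_r^2|h_n|)$ suffice to cover $\alpha^{-1}\mathcal K$. Comparing volumes proves the result. ∎

### C. A Lower Bound for Observation Prediction

We say that a $b$-bit strategy *predicts observations within $\delta$* if there are set-valued maps $\phi_t$ such that

$$
\mathcal H\big([[Y_{t+1}|m_t,u_t]],\phi_t(y_t,z_t,u_t)\big)\le\delta\tag{8}
$$

along every closed-loop trajectory. By Remark 1, this holds for strategies based on finite-valued statistics that satisfy the alternate characterization of [1, Sec. IV-B] with $\delta_t^{\mathrm{ob}}\le\delta$.

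**Theorem 3.** *If a $b$-bit strategy has loss at most $\epsilon$ and predicts observations within $\delta>0$, then*

$$
b\ge(N-2r)\,d\log\frac{|h_N|}{\epsilon+2\delta}-rd\log(1+2\alpha H).
$$

*In particular, $b=\Omega(n\log n)$ for fixed $\epsilon$ and $\delta$.*

*Proof.* Apply Lemma 2 with $\tau=2\delta$. Suppose that two leaves with the same signature split at level $i$, with actions $u,u'$ at time $N+i$. Continue both with zero disturbances.

As in the proof of Theorem 1, the triples $(Y_t,Z_t,U_t)$ agree at $t=2N+i-1$. The two ranges of $Y_{t+1}$ are

$$
AY_t+B(u+\mathcal K)\qquad\text{and}\qquad AY_t+B(u'+\mathcal K).
$$

Their Hausdorff distance is $\|u-u'\|>2\delta$, which contradicts (8). Hence all leaves have different signatures. By comparing volumes, every branching node has at least $(|h_N|/(\epsilon+2\delta))^d$ children. Property 3 completes the proof. ∎

## IV. The Memory Rate

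In this section, we construct a strategy that matches Theorem 1 and then study the resulting rate.

### A. A Strategy That Stores Colors

The agent records a separated set containing each action, and forgets the action itself. When the effect of the action is observed, only one point of that set is consistent with the observation.

**Theorem 4.** *For fixed $0<\epsilon'<\epsilon$,*

$$
b(n,\epsilon)\le nR(\epsilon')+O(\sqrt n\log n).\tag{9}
$$

*If $\mathbb R^d$ has an $\epsilon'$-covering that is a union of $m$ separated sets, then*

$$
b(n,\epsilon)\le n\log m+O(\log n).\tag{10}
$$

*Proof.* Set

$$
\eta:=\frac{\epsilon-\epsilon'}{2+\epsilon'},\qquad L:=\alpha(H+\epsilon)+\eta,\qquad\kappa:=\Big(1+\frac1n\Big)\chi(\epsilon').
$$

*1) The action set.* Choose a finite $\epsilon'$-covering $\mathcal Q_0\subseteq(L+\epsilon')\mathcal K$ of $L\mathcal K$ with $\chi_f(\mathcal Q_0)\le\kappa$. Let $\mathcal Q$ be a maximal subset of $(1+\eta)\mathcal Q_0$ with mutual distances greater than $\eta$. It covers $L\mathcal K$ with radius $(1+\eta)\epsilon'+\eta=\epsilon-\eta$. By the volume bound, $\log|\mathcal Q|=O(\log n)$.

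By (1), there is a random subset of $\mathcal Q$ whose mutual distances exceed $2+2\eta$ and which contains each point with probability at least $1/\kappa$.

*2) Labels.* Let $k:=\lceil\sqrt n\rceil$. A product $\mathcal I_1\times\dots\times\mathcal I_k$ of independent copies of this subset contains any given word of $\mathcal Q^k$ with probability at least $\kappa^{-k}$. Draw

$$
J:=\lfloor\kappa^kk\ln|\mathcal Q|\rfloor+1
$$

independent products. They miss some word with probability at most $|\mathcal Q|^k\exp(-J\kappa^{-k})<1$. We may therefore fix $J$ products that cover $\mathcal Q^k$.

Divide time into blocks of length $k$. The agent stores the actions of the unfinished block. When the block ends, it replaces them by the index of a product containing them. It keeps this label until all actions of the block have been recovered.

*3) Recovering actions.* The agent also stores $CAY_{t-1}$ to accuracy $\eta$. For $t\ge N$,

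$$
CY_t-CAY_{t-1}=U_{t-N}+W_{t-N},
$$

so it knows $U_{t-N}$ to accuracy $1+\eta$. The block containing $t-N$ has ended, since $k\le N$. Its label specifies a set containing $U_{t-N}$ whose mutual distances exceed $2+2\eta$. Hence the agent recovers $U_{t-N}$ exactly.

*4) Prediction with finite precision.* Let $S_t:=\sum_{j=0}^nA^jBU_{t-j}$. Then

$$
D_t:=E_t-U_t=CA^NY_t+CAS_{t-1}-h_NU_{t-N}.\tag{11}
$$

To prevent rounding errors from accumulating, we periodically restart the predictor, a familiar device in delay compensation. For $e\ge0$, let $U^e_s$ equal $U_s$ when $eN\le s<(e+1)N$, and zero otherwise. Define $S_t^e$ from $U^e$ as $S_t$ is defined from $U$. Then $S_t=\sum_eS_t^e$ and

$$
S_t^e=AS_{t-1}^e+BU_t^e-A^NBU_{t-N}^e.
$$

The vector $S_t^e$ vanishes outside $eN\le t<(e+2)N$. The agent runs this recursion only during that interval, so it needs two registers. It rounds each update to a grid with error at most

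$$
\zeta:=\frac{\eta}{4\alpha N\Lambda},\qquad\text{where }\Lambda:=\max_{0\le j\le2N}\|A^j\|.
$$

Each register has error at most $2N\Lambda\zeta$. Since $\|CA\|\le\alpha$, equation (11) gives an estimate $\tilde D_t$ with $\|\tilde D_t-D_t\|\le\eta$.

*5) Performance.* Suppose inductively that the procedure has run up to time $t$ and that $\|E_s\|\le\epsilon$ for $s<t$. Then $\|X_t\|\le H+\epsilon$. By (3) and (6),

$$
\|D_t\|=\Big\|CAX_t-\sum_{j=1}^nh_jW_{t-j}\Big\|\le\alpha(H+\epsilon).
$$

Thus $-\tilde D_t\in L\mathcal K$. The agent selects $U_t\in\mathcal Q$ with $\|U_t+\tilde D_t\|\le\epsilon-\eta$, which gives $\|E_t\|\le\epsilon$. By Lemma 1, the loss is at most $\epsilon$.

*6) Memory.* The three numerical registers have polynomial range and inverse-polynomial precision, so they use $O(\log n)$ bits. At most $N/k+2$ labels are stored at once. The total is at most

$$
(N/k+2)\log J+k\log|\mathcal Q|+O(\log n)=nR(\epsilon')+O(\sqrt n\log n).
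$$

For (10), take $\mathcal Q_0$ from the given covering and set $k=1$. Label each action by the index of its separated set. The labels then take at most $m^N$ joint values. ∎

### B. Characterization of the Rate

**Theorem 5.** *For every $\epsilon>0$,*

$$
R(\epsilon+)\le\liminf_{n\to\infty}\frac{b(n,\epsilon)}n\le\limsup_{n\to\infty}\frac{b(n,\epsilon)}n\le R(\epsilon-).\tag{12}
$$

*Thus $b(n,\epsilon)=nR(\epsilon)+o(n)$ for all but countably many $\epsilon$. Furthermore,*

$$
b(n,\epsilon)=\Theta(\log n)\quad\text{if }\epsilon>\gamma,\qquad b(n,\epsilon)\ge n-O(\log n)\quad\text{if }\epsilon<\gamma.
$$

*Proof.* Fix $\rho>\epsilon$ and $L>0$. For large $n$, Assumption 2 gives $|h_N|\ge L$ and $\epsilon+\tau\le\rho$ in Theorem 1. Hence

$$
b(n,\epsilon)\ge n\log\chi_L(\rho)-O(\log n).\tag{13}
$$

Divide by $n$, let $n\to\infty$, then $L\to\infty$, and finally $\rho\downarrow\epsilon$. This gives the first inequality in (12). The last follows from (9). Since $R$ is monotone, it has at most countably many discontinuities.

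If $\epsilon>\gamma$, a slight dilation of a nearly optimal set in the definition of $\gamma$ is a separated $\epsilon'$-covering for some $\epsilon'<\epsilon$. Then (10) with $m=1$ and Theorem 2 give $b(n,\epsilon)=\Theta(\log n)$.

Now let $\epsilon<\rho<\gamma$. Suppose that $\chi_L(\rho)<2$ for every $L$. A finite set with $\chi_f<2$ is separated, so every $L\mathcal K$ has a separated $\rho$-covering. These sets have uniformly bounded cardinality in each bounded region. By a diagonal argument, a sequence of them with $L\to\infty$ converges locally to a $\rho$-covering of $\mathbb R^d$ with mutual distances at least $2$. This contradicts $\rho<\gamma$. Thus $\chi_L(\rho)\ge2$ for some $L$, and (13) applies. ∎

**Remark 3.** The function $R$ depends only on the norm. It is the same for every plant satisfying Assumptions 1 and 2.

**Remark 4.** By Theorems 3 and 4, requiring a recursive statistic to predict observations to a fixed accuracy multiplies the necessary number of bits by $\Omega(\log n)$ at every fixed loss. For $\epsilon>\gamma$, the factor is $\Omega(n)$.

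Let $\theta_{\mathrm c}$ be the least density of a covering of $\mathbb R^d$ by translates of $\mathcal K$, and $\theta_{\mathrm p}$ the greatest density of a packing by such translates.

**Theorem 6.** *For every $\epsilon>0$,*

$$
R(\epsilon)\ge d\log\frac1\epsilon+\log\frac{\theta_{\mathrm c}}{\theta_{\mathrm p}},
$$

*and the difference between the two sides tends to zero as $\epsilon\downarrow0$.*

*Proof.* See Appendix A. ∎

## V. Examples

### A. Explicit Rates

**Theorem 7.** *We have $b(n,\epsilon)=n\log m+O(\log n)$ in each of the following cases.*

| Case | Space | Loss | $m$ |
|---|---|---|---|
| 1 | The real line | $1/\epsilon$ is not an integer | $\lceil1/\epsilon\rceil$ |
| 2 | $\mathbb R^d$ with the maximum norm | $d/(d+1)<\epsilon<1$ | $d+1$ |
| 3 | The Euclidean plane | $4/\sqrt{15}<\epsilon<2/\sqrt3$ | $2$ |

*Proof.* In each case, $\epsilon$ lies in an open interval on which $m$ is constant. By (10) and (13), it suffices to show two facts for every $\rho$ in that interval: some $\rho$-covering of $\mathbb R^d$ is a union of $m$ separated sets, and $\chi_L(\rho)\ge m$ for some $L$.

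*Case 1.* Here $(m-1)\rho<1<m\rho$. The covering $2\rho\mathbb Z$ is a union of $m$ cosets of the separated set $2m\rho\mathbb Z$.

Conversely, take a finite $\rho$-covering of $[-m\rho,m\rho]$ and discard points farther than $\rho$ from the interval. At least $m$ points remain, and consecutive ones are at most $2\rho$ apart. Any $m$ consecutive points have mutual distances less than $2$.

*Case 2.* Let $s:=2\rho(d+1)/d>2$. The sets

$$
s\mathbb Z^d+\frac{js}{d+1}(1,\dots,1),\qquad j=0,\dots,d,
$$

are separated. A real number is farther than $\rho$ from $s\mathbb Z+js/(d+1)$ exactly when it lies in a certain open arc of length $s/(d+1)$ modulo $s$. These arcs are disjoint. Each coordinate of a point therefore excludes at most one $j$, so the union is a $\rho$-covering.

For the converse, we use Lebesgue's covering theorem [18]: if finitely many closed sets cover a $d$-cube and none meets two opposite faces, then $d+1$ of them have a common point. Apply it to the balls of a finite $\rho$-covering of $[-2,2]^d$. It gives $d+1$ centers with mutual distances at most $2\rho<2$.

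*Case 3.* The lattice generated by $(2,0)$ and $(1/2,\sqrt{15}/2)$ has minimum distance $2$. Together with its translate by $(1,0)$, it forms the vertices of a tiling by triangles with sides $1,2,2$. Their circumradius is $4/\sqrt{15}$. Dilation by $\rho\sqrt{15}/4>1$ gives the required covering. The converse was shown in the proof of Theorem 5, since $\rho<\gamma$. ∎

**Remark 5.** In Case 2, the dynamics, the disturbance bounds, and the performance requirement all decouple across coordinates. Separate controllers for the $d$ coordinates need $dn+O(\log n)$ bits in total, by Case 1. A joint controller needs only $n\log(d+1)+O(\log n)$.

### B. The Single Integrator

Let $d=r=a_1=1$ and $\mathcal K=[-1,1]$. Then $h_j=1$ for $j\ge0$, the optimal cost is $N$, and (5) becomes

$$
E_t=E_{t-1}+U_t+W_{t-N}.\tag{14}
$$

Assumption 2 fails, because the plant no longer amplifies an error in recovering an action. Nevertheless, the threshold is still $1$.

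**Theorem 8.** *For this plant and every integer $m\ge2$, a time-invariant strategy with $m$ memory states, independent of $n$, has loss at most $m/(m-1)$. For $0<\epsilon<1$,*

$$
b(n,\epsilon)\ge\Big\lfloor\frac nk\Big\rfloor-\log(1+4N),\qquad k:=\Big\lceil\frac4{1-\epsilon}\Big\rceil.\tag{15}
$$

*Proof.* Let $\rho:=m/(m-1)$ and divide $[-\rho,\rho)$ into $m$ equal half-open intervals. The agent uses actions in $2\rho\mathbb Z$ and stores the interval containing $E_{t-1}$, starting from $E_{-1}=0$.

The number $D_t:=E_{t-1}+W_{t-N}$ lies in a known half-open interval of length $2+2\rho/m=2\rho$. By (4) and (14), it is congruent to $Y_t$ modulo $2\rho$. Thus the agent determines $D_t$. It selects the unique $U_t\in2\rho\mathbb Z$ for which $E_t=D_t+U_t\in[-\rho,\rho)$, and stores the new interval. Lemma 1 bounds the loss by $\rho$. The proof of (15) is in Appendix B. ∎

## VI. Conclusion

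For delayed plants satisfying Assumptions 1 and 2, we determined how far the buffer of pending actions in the information state of [1] can be compressed. Outside a countable set of losses, the answer is $R(\epsilon)$ bits per step of delay. This rate is zero above the packing–covering constant and at least one below it. Recursive statistics that predict observations to a fixed accuracy cannot attain any finite rate.

The results concern a fixed additive loss, which is a fine scale because the optimal cost grows with the delay. We have not determined the rate at the discontinuities of $R$, or the exact rate for the single integrator below its threshold. Noisy observations and exponentially unstable plants are also left open.

## Appendix A – The Rate for Small Losses

*Proof of Theorem 6.* Normalize volume so that $\operatorname{vol}\mathcal K=1$. We use three standard facts [19]:

- The least size of a $1$-covering of $L\mathcal K$ is $(\theta_{\mathrm c}+o(1))L^d$ as $L\to\infty$.
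- The greatest size of a subset of $L\mathcal K$ with mutual distances at least $2$ is $(\theta_{\mathrm p}+o(1))L^d$.
- Both densities are approached by arrangements that are periodic under cubic lattices.

Let $\mathcal Q$ be a finite $\epsilon$-covering of $L\mathcal K$. We may assume that $\mathcal Q\subseteq(L+\epsilon)\mathcal K$. It has at least $(\theta_{\mathrm c}-o(1))(L/\epsilon)^d$ points, whereas each separated subset has at most $(\theta_{\mathrm p}+o(1))L^d$. Taking $\mu$ uniform in (1) and letting $L\to\infty$ gives $\chi(\epsilon)\ge\epsilon^{-d}\theta_{\mathrm c}/\theta_{\mathrm p}$.

For the upper bound, fix $0<\eta<\theta_{\mathrm p}$. Take a periodic $1$-covering $\mathcal C$ whose half-open period cube has volume $V$ and diameter $\Delta$, and contains at most $(\theta_{\mathrm c}+\eta)V$ points. Then $\epsilon\mathcal C$ is an $\epsilon$-covering, whose period cells have diameter $\epsilon\Delta$.

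Take also a periodic set with mutual distances at least $2$ and density at least $\theta_{\mathrm p}-\eta$. Dilate it by $1+2\epsilon\Delta$ and translate it uniformly at random modulo its periods. Each cell of $\epsilon\mathcal C$ contains at most one of its points, and is therefore occupied with probability at least

$$
(\theta_{\mathrm p}-\eta)\,\epsilon^dV\,(1+2\epsilon\Delta)^{-d}.
$$

From every occupied cell, select one point of $\epsilon\mathcal C$ uniformly at random. Selected points are at least $2+2\epsilon\Delta$ apart, so they form a separated set. Applying (1) to finite parts of $\epsilon\mathcal C$ gives

$$
\chi(\epsilon)\le\epsilon^{-d}(1+2\epsilon\Delta)^d\,\frac{\theta_{\mathrm c}+\eta}{\theta_{\mathrm p}-\eta}.
$$

Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ completes the proof. ∎

## Appendix B – Lower Bound for the Single Integrator

Fix a $b$-bit strategy with loss at most $\epsilon<1$, and let $k$ be as in (15).

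**Lemma 3.** *Every prefix $w_{0:i-1}$ with $i+k\le n$ has two continuations of length $k$ for which the differences $s_j:=U'_{N+j}-U_{N+j}$ satisfy*

$$
|s_j|\le2\quad(i\le j<i+k),\qquad\sum_{j=i}^{i+k-1}s_j\ge4.
$$

*Proof.* We extend both sequences one step at a time. At step $j$, let $t:=N+j$ and let $w,w'$ be the disturbances to be chosen. Write

$$
G:=E_{t-1}-E'_{t-1},\qquad G_+:=E_t-E'_t,\qquad\psi(x):=\min\{x,0\}.
$$

By Lemma 1, both $G$ and $G_+$ lie in $[-2\epsilon,2\epsilon]$. By (14), the difference of the actions is $s=w-w'+G-G_+$. We will choose $w,w'$ so that

$$
|s|\le2,\qquad s\ge1-\epsilon+\psi(G)-\psi(G_+).\tag{16}
$$

Move $(w,w')$ from $(-1,1)$ to $(1,-1)$ in finitely many steps. Each step changes only one coordinate and increases $w-w'$ by at most $1-\epsilon$. At the first point, $s\le-2+4\epsilon<2$.

If $s\le2$ at the last point, choose that point. There, $s=2+G-G_+>-2$. The inequalities $G\ge\psi(G)$ and $G_+\le\psi(G_+)+2\epsilon$ then give (16).

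Otherwise, choose a point with $s\le2$ whose successor has $\tilde s>2$. Only one of $E_t,E'_t$ changes between these points, so $G_+-\tilde G_+\le2\epsilon$. Since also $\tilde G_+\ge-2\epsilon$, we have $G_+-\tilde G_+\le2\epsilon+\psi(G_+)$. Therefore,

$$
s>2-(1-\epsilon)-2\epsilon-\psi(G_+)=1-\epsilon-\psi(G_+)>0,
$$

which again gives (16).

Initially $G=0$. Summing (16) over the $k$ steps gives $\sum_js_j\ge k(1-\epsilon)\ge4$. ∎

*Proof of (15).* Repeated use of Lemma 3 gives a binary tree with $2^{\lfloor n/k\rfloor}$ leaves. Pad each leaf with zeros to length $n$, and choose $w_n$ by the steering argument in Lemma 2. Since $\alpha=2$ and $H=N$, there are at most $2^b(1+4N)$ signatures $(X_N,Z_{2N})$.

Suppose that two leaves share a signature and split in the block starting at $i$. Continue them with

$$
W_{N+j}=W'_{N+j}=0\quad(0\le j<i),\qquad W_{N+j}=-W'_{N+j}=s_j/2\quad(i\le j<i+k).
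$$

Their total inputs agree at these times. As in Theorem 1, their observations and actions therefore agree for $2N\le t<2N+i+k$. By (14), the difference $E_t-E'_t$ increases by $\sum_js_j\ge4$ between times $2N+i-1$ and $2N+i+k-1$. This is impossible, since it remains in $[-2\epsilon,2\epsilon]$. Hence all signatures are distinct, which proves (15). ∎
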